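\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\str}{\mathsf{S}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\begin{document}

\title{\bf The Cost of Decentralized Payment Clearing\\ under Private Information and Rare Stress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the blockchain clearing model of Amini, Bichuch and Feinstein, creditors buy seniority by offering fees to miners. We ask how small the expected equilibrium fees can be, over all specifications of what the banks know when they bid. Banks are risk neutral, block capacity does not bind, and every bank can pay from its own cash except in a stress event of small probability $q$. First, in every such network, independent noisy alarms hold the fees of every equilibrium to at most a fraction $q/\ln(1/q)$ of total liabilities. On fine fee grids this is optimal in the worst case, up to an absolute constant. Second, suppose that in each stress scenario every bank either can pay from its own cash or has no equity whatever the bids. On fine grids the least fees of a fixed network then have exact order $q^{\chi/(\chi-1)}$, provided an integer invariant $\chi$ of the network is at least $2$, while public information always yields order $q$. If every debtor has two creditors, no claims and some cash, and all debtors default together, then $\chi$ is the chromatic number of the graph of rival creditors. Finally, for one debtor with unit claims, integer cash and continuous bids, we find the least fees exactly. Per claim, they are the gap between the arithmetic and geometric means of the tail probabilities of the cash.

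\medskip\noindent\textbf{Keywords:} blockchain; decentralized clearing; information design; chromatic number; systemic risk
\end{abstract}

\section{Introduction}\label{sec:intro}

When a debtor cannot pay everyone, each creditor wants to be paid first. Bankruptcy law suppresses the resulting race, whereas a blockchain holds an auction for places in the queue. Amini, Bichuch and Feinstein~\cite{ABF} built a model of interbank clearing around this auction, in which the fees that leave the banking system are the cost of decentralization. A creditor pays such fees only if it fears a default and expects its rivals to pay them too. The cost therefore depends on who knows what. In this paper we determine how low it can be when stress is rare, and how the answer depends on the network.

Sections~\ref{sec:lit}--\ref{sec:contrib} discuss earlier work, our motivation and our results. Section~\ref{sec:overview} describes the setting in words and Section~\ref{sec:model} formalizes it. Section~\ref{sec:general} treats general networks. Section~\ref{sec:optimal} gives the exact order of the cost when the bids cannot change which banks fail, and an exact formula for one debtor. Section~\ref{sec:conclusion} lists what remains open.

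\subsection{Literature Review}\label{sec:lit}

Network clearing with pro-rata payments originates in~\cite{EN}. Default costs were added in~\cite{RV} and seniority in~\cite{Els}. In the games of~\cite{BHS,KKZ} the debtors choose the order of payment. In~\cite{ABF} the creditors bid for it. That paper proves that a mixed equilibrium exists, shows that a pure one may not, and computes examples. It leaves partial information and the role of network topology as open directions. The view that a race among creditors wastes resources is much older~\cite{Jac}. The effect of priority fees on informed trading is studied in~\cite{CCD}.

The game at a single debtor is a pay-as-bid auction with random supply. Such auctions are analyzed under particular forms of information in~\cite{AHP,AH,PW}, and~\cite{AH,PW} give conditions under which transparency benefits the auctioneer. Ranging over all information structures amounts to studying Bayes correlated equilibria~\cite{BM}. The closest results are those of Bergemann, Brooks and Morris, who obtain sharp bounds of this kind for a first-price auction of one good~\cite{BBM17} and for price competition over one customer~\cite{BBM21}. We borrow their deviation, in which a player raises every bid below some level up to that level. Our formula for one debtor extends their method to many units in random supply. In a network, a bank takes part in many auctions with one body of information. This link produces the exponents found here, and to our knowledge they have no counterpart in that work.

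Several other ideas have antecedents. The effect of rare events through higher-order beliefs is the subject of~\cite{KM}. Rankings of identical agents, known or uncertain, are used to provide incentives in~\cite{Win,HLR}. Theorem~\ref{thm:alarms} uses the envelope argument of~\cite{Mye} with beliefs resembling the unit-elastic distributions of~\cite{CS}. Bounding an equilibrium by summing the payoffs of fixed deviations is the smoothness technique; see~\cite{ST}.

\subsection{Motivation}\label{sec:motivation}

Clearing by auction is attractive only if the miners keep little of the money. If a default is public and two equal creditors compete for enough cash to pay one of them, they bid all of it away. The outcome is very different if the default is unlikely and only one creditor is warned. The other will offer very little, since fees are also charged when the debtor is solvent, and so the warned creditor wins cheaply.

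In a network this remedy cannot be applied one debtor at a time. A bank that is warned about one debtor will also raise its bids on others that fail in the same scenario. It is then unclear whether private information helps at all. The question also bears on the proposal in~\cite[Section 5.3]{ABF} to read fees as a measure of systemic risk, because a regulator who sees low fees does not know what the banks knew.

\subsection{Primary contributions}\label{sec:contrib}

Throughout, banks are risk neutral and block capacity does not bind. In the first two results, stress has small probability $q$, and outside stress every bank can pay from its own cash.
\begin{enumerate}
\item We construct one system of independent alarms under which, in \emph{every network and every equilibrium}, expected fees are at most $q/\ln(1/q)$ times total liabilities (Theorem~\ref{thm:alarms}). Under stress the network may have arbitrary default cascades, including ones caused by the bids. On fine fee grids, there are networks in which no information structure does better by more than an absolute constant (Theorem~\ref{thm:worst}).
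\item Our main result concerns a fixed network in which, in each scenario, every bank either can pay from its own cash or has no equity whatever the bids. We define its \emph{tier number} $\chi$, which generalizes the chromatic number of a graph. If $\chi\ge2$ and the grids are fine, the least expected fees over all information structures and equilibria are
\[
\Theta\bigl(q^{\chi/(\chi-1)}\bigr),
\]
and under public information they are $\Theta(q)$ (Theorem~\ref{thm:main}). The possible optimal exponents are thus $2,\frac32,\frac43,\dots$, and all of them occur.
\item For one debtor with $m$ unit claims, random integer cash $X\le m$ and continuous bids, the least expected fees equal $\sum_{k=1}^m\bbp(X\ge k)-m\prod_{k=1}^m\bbp(X\ge k)^{1/m}$ (Theorem~\ref{thm:single}). Here default need not be rare.
\end{enumerate}

\section{Overview of Financial Setting}\label{sec:overview}

Banks owe one another known amounts, and their cash at the clearing date is random. As in~\cite[Example 5.7]{ABF}, there is a calm state and a systematic stress event. Before clearing, each bank receives a private signal and attaches proportional fees to the obligations owed to it. It may split an obligation across several fees. The cash is then realized. Miners pay out each debtor's funds in decreasing order of fee and deduct the fee from each payment.

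A signal stands for everything a bank knows when it bids. It could come from the bank's own monitoring, a supervisor or an oracle. Our lower bounds allow arbitrary signals, so they hold whatever the banks actually know. Our upper bounds exhibit particular signals and presume that the banks know nothing further about the state.

\section{Decentralized Clearing under Partial Information}\label{sec:model}

\subsection{Blockchain Clearing}

There are $n$ banks, and bank $j$ owes $L_{ji}\ge0$ to bank $i$, with $L_{ii}=0$. Write
\[
\bar p_j=\sum_iL_{ji},\qquad \ell_i=\sum_jL_{ji},\qquad \Lambda=\sum_{i,j}L_{ji}.
\]
We omit collateral, which in~\cite{ABF} only changes the initial cash and scales the unsecured claims. We use the grids of~\cite[Section 5]{ABF}: fees lie in $\{0,1/F,\dots,1\}$, and amounts, including each $L_{ji}$, are multiples of $1/D$. Bank $i$ places an amount $b_{ji}(f)\ge0$ at each fee $f$, with $\sum_fb_{ji}(f)=L_{ji}$.

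Let $u$ be the total amount bid on debtor $j$ at fees above $f$, and $v$ the total at fees at least $f$. If $v>u$ and $j$ has assets $a$, the bids at $f$ are filled at the rate
\begin{equation}\label{eq:rate}
\rho_j(f;a)=\min\Bigl\{1,\frac{(a-u)^+}{v-u}\Bigr\}.
\end{equation}
Given cash $x\in\mathbb R^n_+$, the asset vector $A$ is the least solution of
\begin{equation}\label{eq:clear}
A_i=x_i+\sum_j\sum_f(1-f)\,\rho_j(f;A_j)\,b_{ji}(f).
\end{equation}
The right side is bounded, continuous and nondecreasing in $A$. Iterating it from $A=x$, one block at a time, therefore converges to this solution. This is the large-capacity clearing system of~\cite[Section 4.2]{ABF}.

The gross payment from $j$ to $i$ is $P_{ji}=\sum_f\rho_j(f;A_j)b_{ji}(f)$. Bank $i$ has gross receipts $R_i=\sum_jP_{ji}$ and equity $V_i=(A_i-\bar p_i)^+$. The fees it \emph{posts} and the fees it \emph{pays} are
\[
\varphi_i=\sum_{j,f}f\,b_{ji}(f),\qquad \psi_i=\sum_{j,f}f\,\rho_j(f;A_j)\,b_{ji}(f)\le\varphi_i .
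\]
Since $A_i=x_i+R_i-\psi_i$ and bank $i$ pays out $\min\{A_i,\bar p_i\}$, we have
\begin{equation}\label{eq:conserve}
\sum_iV_i+\sum_i\psi_i=\sum_ix_i .
\end{equation}
Also $x_i\le A_i\le x_i+\ell_i$, so no change of bids alters $V_i$ by more than $\ell_i$.

\subsection{Equilibrium Bidding}

Nature draws a \emph{scenario} $X\in\mathbb R^n_+$ from a law with finite support. Independently, the \emph{stress} event $\str$ occurs with probability $q>0$. Cash equals $X$ under stress and equals a fixed vector $x^0$ in the remaining, \emph{calm}, state.

\begin{assumption}\label{ass:calm}
$x^0_i\ge\bar p_i$ for every bank $i$.
\end{assumption}

In the calm state every bid is then filled, and $V_i=x_i^0-\bar p_i+\ell_i-\varphi_i$.

An \emph{information structure} gives each bank a signal from a finite set. The signals may have any joint law with $X$ and $\str$. In an \emph{equilibrium}, each bank chooses its bids, possibly at random, to maximize the expectation of $V_i$ given its signal. The game is finite, so an equilibrium exists~\cite{Nash}. By the \emph{information} of bank $i$ we mean its signal together with its private randomization. Let $\pi_i$ be the conditional probability of $\str$ given this information. The \emph{cost} of an equilibrium is
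\[
\cost=\E\Bigl[\sum_i\psi_i\Bigr].
\]
By~\eqref{eq:conserve}, this is the expected loss of total equity relative to Eisenberg--Noe clearing.

Every equilibrium has $\cost\le2q\Lambda$. Indeed, bank $i$ pays at most $\ell_i$ under stress. Switching to zero fees would lose it at most $\ell_i$ under stress, so the expectation of the fees it pays in the calm state is at most $q\ell_i$.

\subsection{Raising Bids}

In a scenario $x$, call bank $i$ \emph{sound} if $x_i\ge\bar p_i$. Call it \emph{doomed} if it is not sound and $A_i\le\bar p_i$ for all bids on all grids. The following assumption is not used in Theorem~\ref{thm:alarms}.

\begin{assumption}\label{ass:split}
In each scenario every bank is sound or doomed.
\end{assumption}

Doomed banks may owe one another, in chains or cycles, and a bank may be doomed only because its debtors fail. The assumption rules out banks whose survival depends on the bids.

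\begin{lemma}\label{lem:mono}
Under Assumption~\ref{ass:split}, fix a scenario and suppose that some sound banks move parts of their bids to higher fees. Then:
\begin{enumerate}
\item no doomed bank's assets increase, and no bid left in place is filled at a higher rate;
\item the total gross receipts of the sound banks do not decrease.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $a$, the rate~\eqref{eq:rate} is the distribution function of the uniform law on $[u,v]$. The move weakly increases $u$ and $v$, so it weakly lowers the rate at each fixed $a$. Sound banks always pay in full. The assets of the doomed banks are therefore the least fixed point of a monotone map, and this map has decreased pointwise. This proves (i). Doomed banks pay out all their assets, so together they pay the sound banks
\[
\sum_{j\text{ doomed}}\Bigl(x_j+\sum_{i\text{ sound}}L_{ij}-\psi_j\Bigr).
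\]
By (i), none of these $\psi_j$ increases. This proves (ii).
\end{proof}

To \emph{impose the floor} $\tau$ on a claim is to move all of its bids with fees below $\tau$ to the fee $\tau$.

\begin{lemma}\label{lem:floor}
Under Assumptions~\ref{ass:calm} and~\ref{ass:split}, fix an equilibrium, a bank $i$, and some of its claims, of total size $\ell$. Let $\tau$ be a grid fee determined by the information of $i$. When stress occurs and $i$ is sound, let $G_i$ be the change in $R_i$ if $i$ alone imposes the floor $\tau$ on these claims. Otherwise let $G_i=0$. Then $G_i\ge0$ and $\E[G_i]\le\ell\,\E[\tau]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, the receipts of the other sound banks do not rise and the total does not fall. Hence $G_i\ge0$. The bids left in place pay no more fees than before, and the moved bids pay at most $\tau\ell$. The equity of a doomed bank under stress stays at zero. In every state, then, the deviation changes $V_i$ by at least $G_i-\tau\ell$. It cannot be profitable in expectation.
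\end{proof}

\section{The Cost of Decentralization in General Networks}\label{sec:general}

\subsection{Independent Alarms}

Our first construction spreads the banks' beliefs over many orders of magnitude. Let $q\le e^{-2}$, and set
\[
N=\lfloor2/q\rfloor,\qquad H=\sum_{k=2}^N\frac1k\ \ge\ \ln\frac{N+1}2\ \ge\ \ln\frac1q\ \ge\ 2 .
\]
Under stress, each bank receives an alarm $k\in\{2,\dots,N\}$ with probability $1/(kH)$, independently of $X$ and of the other banks. In the calm state it independently receives alarm $k$ with probability $q(k-1)/((1-q)kH)$, and otherwise an all-clear. The latter alarm probabilities sum to at most one because $q(N-1)\le2\le H$. Each alarm $k$ has total probability $q/H$, and after it stress has probability $1/k$. The construction depends only on $q$.

\begin{theorem}\label{thm:alarms}
Let $q\le e^{-2}$. In every network satisfying Assumption~\ref{ass:calm}, and for every law of $X$, every equilibrium under these alarms has
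\[
\cost\le\frac{q\Lambda}{\ln(1/q)} .
\]
\end{theorem}
\begin{proof}
Fix an equilibrium and a bank $i$. Let $W(\beta)$ be its expected equity conditional on stress when it submits the bids $\beta$. By independence, $W$ does not depend on the alarm that $i$ received. Put
\[
w(\lambda)=\max_\beta\{W(\beta)-\lambda\varphi_i(\beta)\}.
\]
After alarm $k$, the calm state is $k-1$ times as likely as stress. Any $\beta$ played after this alarm therefore attains $w(k-1)$. It follows that
\[
w(k-2)\ge W(\beta)-(k-2)\varphi_i(\beta)=w(k-1)+\varphi_i(\beta).
\]
After the all-clear the bank posts no fees. Summing over alarms gives
\[
\E[\psi_i]\le\E[\varphi_i]\le\frac qH\sum_{k=2}^N\bigl(w(k-2)-w(k-1)\bigr)=\frac qH\bigl(w(0)-w(N-1)\bigr).
\]
Here $w(0)=\max W$, and $w(N-1)$ is at least the value of $W$ at zero fees. The difference is at most $\ell_i$. Summing over $i$ completes the proof.
\end{proof}

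\begin{remark}
Suppose only that each calm net worth $e_i=x_i^0-\bar p_i+\ell_i$ is positive. The bound then holds for \emph{some} equilibrium, up to a factor $1+o(1)$ as $q\to0$. Use the alarms $k_0,\dots,N$, with $H$ summed over this range, where $k_0\ge2$ and $(k_0-1)e_i\ge\ell_i$ for all $i$. Restrict each bank to $\varphi_i\le e_i$. Full payment then solves~\eqref{eq:clear} in the calm state. The least solution has no larger equities or fees, so by~\eqref{eq:conserve} it has the same ones. The proof thus applies to the restricted game. Bids with $\varphi_i>e_i$ forfeit all calm equity and so are no better than zero fees. An equilibrium of the restricted game is therefore an equilibrium of the full game.
\end{remark}

\subsection{Worst-Case Networks}

Signals that are correlated and tailored to the network cannot improve this order in general.

\begin{theorem}\label{thm:worst}
There are absolute constants $c,q_0>0$ with the following property. For each $q\le q_0$ there is a network satisfying Assumptions~\ref{ass:calm} and~\ref{ass:split} in which, for every $D$ and every $F\ge q^{-2}$, every equilibrium of every information structure has $\cost\ge c\,q\Lambda/\ln(1/q)$.
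\end{theorem}
\begin{proof}
Let $m=\lceil\ln(1/q)\rceil+1$. Each of $m$ debtors owes $1$ to each of $8m$ creditors, so $\Lambda=8m^2$. There is one scenario. Debtor $j$ has cash $8m$ in the calm state and $x_j=4(m+j-1)$ under stress. Fix an equilibrium, and let $2q\alpha_j$ be the expected total of the fees posted on debtor $j$. The upper half of the bids is always filled, so $\cost\ge q\sum_{j=1}^m\alpha_j$.

Let $f_j$ be the largest fee such that at least $x_j-2$ is bid on $j$ at that fee or higher. A creditor who imposes a floor strictly above $f_j$ is paid in full. Hence, for any $z_i\ge0$ determined by the information of creditor $i$,
\begin{equation}\label{eq:copy}
q\,\E\bigl[(1-P_{ji})\ind{f_j\le z_i}\mid\str\bigr]\le\E[z_i]+1/F .
\end{equation}
To see this, apply Lemma~\ref{lem:floor} to the claim on $j$. Take as floor the least grid fee strictly above $z_i$ when $z_i<1$, and $0$ otherwise. On $\{z_i\ge1\}$ the integrand is at most $z_i$ anyway.

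Let $j<m$ and $\theta>0$. Let each creditor draw a fee from the probability distribution $b_{j+1,i}$, and let $z_i$ be $\theta$ times this fee. The fee drawn is at least $f_{j+1}$ with probability $\beta_i=\sum_{f\ge f_{j+1}}b_{j+1,i}(f)$. Under stress,
\[
\sum_i(1-P_{ji})\beta_i\ge\sum_i\beta_i-\sum_iP_{ji}\ge(x_{j+1}-2)-x_j=2 .
\]
Summing~\eqref{eq:copy} over the creditors gives
\begin{equation}\label{eq:ratio}
\bbp(f_j\le\theta f_{j+1}\mid\str)\le\theta\alpha_{j+1}+\eta,\qquad\eta:=4mq .
\end{equation}
Taking $z_i=\theta$ shows that~\eqref{eq:ratio} also holds for $j=m$, with $f_{m+1}:=1$ and $\alpha_{m+1}:=2m/q$. Choose $q_0$ so that $m\ge6$ and $2m\eta<1/2$ for all $q\le q_0$. Letting $\theta\to0$ shows that $f_j>0$ with positive probability, so every $\alpha_j$ is positive.

Put $U_j=\alpha_{j+1}f_j/f_{j+1}\in[0,\infty]$, with $U_j=0$ when $f_j=0$. Then $\bbp(U_j\le u\mid\str)\le u+\eta$, and
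\[
\E\bigl[\ln^+(1/U_j)\ind{U_j>\eta}\mid\str\bigr]\le\int_\eta^1\frac{u+\eta}u\,du\le2 .
\]
By a union bound and Markov's inequality, with conditional probability at least $1/2-2m\eta>0$ all $U_j$ exceed $\eta$ and $\prod_jU_j\ge e^{-4m}$. On this event the product telescopes to $f_1\prod_{j=2}^{m+1}\alpha_j$. Since $f_1\le1$,
\[
\prod_{j=2}^m\alpha_j\ge\frac{q\,e^{-4m}}{2m}\ge e^{-6m+1}\ge e^{-7(m-1)} .
\]
The inequality of arithmetic and geometric means gives $\cost\ge e^{-7}q(m-1)$, which is of order $q\Lambda/m$.
\end{proof}

\section{Optimal Information}\label{sec:optimal}

\subsection{The Tier Number}

The networks of Theorem~\ref{thm:worst} grow as $q$ decreases. For a fixed network satisfying Assumption~\ref{ass:split} the saving can be a power of $q$. The power is determined by a combinatorial quantity whose definition involves neither fees nor beliefs.

\begin{definition}\label{def:tier}
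Under Assumption~\ref{ass:split}, fix a scenario $x$. A \emph{settlement} is a real matrix $0\le Q\le L$ such that
\[
Q_{ik}=L_{ik}\ \text{ for sound $i$ and all $k$},\qquad \sum_kQ_{jk}=x_j+\sum_kQ_{kj}\ \text{ for doomed $j$}.
\]
An \emph{$r$-ranking} assigns to each bank a tier $t(i)\in\{1,\dots,r\}$, with all doomed banks in tier $1$. Tiers may be empty. The settlement is \emph{orderly} for $t$ if, for all $j$, all sound $i$ and all $k\ne i$,
\begin{equation}\label{eq:orderly}
Q_{ji}<L_{ji}\ \text{ and }\ Q_{jk}>0\quad\Longrightarrow\quad t(k)<t(i).
\end{equation}
Let $\chi(x)$ be the least $r$ for which some $r$-ranking has an orderly settlement. The \emph{tier number} $\chi$ is the maximum of $\chi(x)$ over the scenarios.
\end{definition}

Thus a sound bank may be left short only in favor of banks in strictly earlier tiers. The tier number is finite. To see this, let each sound bank bid all its claims at one positive fee, different for each bank, and let the doomed banks bid zero. The gross payments form a settlement that is orderly when the sound banks are ranked by decreasing fee.

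\begin{theorem}\label{thm:main}
Fix $L$, $x^0$ and the law of $X$, satisfying Assumptions~\ref{ass:calm} and~\ref{ass:split}. There are $c,C,q_0>0$, depending only on these data, such that the following hold for $q\le q_0$ and $D,F\ge q^{-2}$. If $\chi\ge2$, then:
\begin{enumerate}
\item every equilibrium of every information structure has $\cost\ge c\,q^{\chi/(\chi-1)}$;
\item if $\pi_1=\dots=\pi_n$ almost surely, as under public information, every equilibrium has $\cost\ge c\,q$;
\item some information structure has an equilibrium with $\cost\le C\,q^{\chi/(\chi-1)}$. If doomed banks hold no claims, all of its equilibria satisfy this bound.
\end{enumerate}
If $\chi=1$, then (iii) holds with the bound $C(1/D+1/F)$.
\end{theorem}

The reason for the exponent is as follows. A bank wins cheaply against a rival only if it finds stress far more likely than the rival does. Under stress, beliefs range essentially from $q$ to $1$. If $\chi$ levels of belief must fit into this range, the best possible ratio between neighboring levels is $q^{1/(\chi-1)}$.

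\begin{proof}[Proof of (i) and (ii)]
We show that a cheaper equilibrium would give a nearly orderly settlement with too few tiers. Let $x^*$ be a scenario with $\chi(x^*)=\chi$, let $p=\bbp(X=x^*)$, and let $r=\chi-1$. The words sound and doomed refer to $x^*$.

Consider an $r$-ranking $t$ and a matrix $0\le Q\le L$ in which sound banks pay in full. Define their \emph{defect} as the largest of the numbers
\begin{equation}\label{eq:defect}
\begin{aligned}
&\Bigl|x_j^*+\sum_kQ_{kj}-\sum_kQ_{jk}\Bigr| &&(j\text{ doomed}),\\
&(L_{ji}-Q_{ji})\,Q_{jk} &&(i\text{ sound},\ k\ne i,\ t(k)\ge t(i),\ \text{any }j).
\end{aligned}
\end{equation}
The defect is continuous in $Q$, and it never vanishes because $r<\chi(x^*)$. By compactness it is always at least some $\eta>0$ that depends only on the data. Fix $a\in(0,1/4)$ so small that
\begin{equation}\label{eq:a}
\frac{na}p<\frac12,\qquad\frac{4a}p<\eta,\qquad\Lambda\,\frac{4a+8a\Lambda}p<\eta,
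\end{equation}
and let $q\le a/2$. Put $\theta=(aq)^{1/r}$ in case (i) and $\theta=1$ in case (ii). It suffices to derive a contradiction from an equilibrium with $\cost\le a^2\theta q$.

\emph{Step 1: rounding the beliefs.} If $\pi_i\le aq$, set $\underline\pi_i=0$. Otherwise, in case (i), let $s_i\in\{1,\dots,r\}$ satisfy $\theta^{s_i}<\pi_i\le\theta^{s_i-1}$ and set $\underline\pi_i=\theta^{s_i}$. In case (ii), set $s_i=1$ and $\underline\pi_i=\pi_i$. Let $\sigma_i$ be the least grid fee that is at least $a\underline\pi_i$, and let $\tau_i=\sigma_i+1/F$. Then $\tau_i\le1$ and $\E[\tau_i]\le aq+2/F\le2aq$. Let $G_i$ be as in Lemma~\ref{lem:floor}, for the floor $\tau_i$ on all claims of $i$.

\emph{Step 2: choosing a realization.} The posted fees $\varphi_i$ are known to bank $i$ and are paid in full in the calm state. Therefore
\[
\E[\psi_i\mathbb I_{\str^c}]=\E[\varphi_i(1-\pi_i)]\ge\E\Bigl[\varphi_i\frac{1-\pi_i}{\pi_i}\,\mathbb I_\str\Bigr]\ge\E\Bigl[\psi_i\Bigl(\frac1{\pi_i}-1\Bigr)\mathbb I_\str\Bigr].
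\]
This gives $\E[\sum_i\psi_i/\pi_i\mid\str]\le\cost/q\le a^2\theta$. Lemma~\ref{lem:floor} gives $\E[\sum_iG_i\mid\str]\le2a\Lambda$. Moreover,
\[
\bbp(\pi_i\le aq\mid\str)=\frac1q\,\E\bigl[\pi_i\ind{\pi_i\le aq}\bigr]\le a .
\]
Conditioning also on $X=x^*$ multiplies each of these bounds by at most $1/p$. By Markov's inequality and~\eqref{eq:a}, there is a realization of beliefs and bids $b$, under stress in scenario $x^*$, such that
\begin{equation}\label{eq:good}
\min_i\pi_i>aq,\qquad\sum_i\frac{\psi_i}{\pi_i}\le\frac{4a^2\theta}p,\qquad\sum_iG_i\le\frac{8a\Lambda}p .
\end{equation}
Fix it. Define an $r$-ranking by $t(i)=s_i$ for sound banks and $t(i)=1$ for doomed banks.

Suppose that $i$ is sound and $t(k)\ge t(i)$. Then $\pi_k\le\underline\pi_i/\theta$. For doomed $k$ in case (i), this holds because $t(i)=1$ and so $\underline\pi_i=\theta$. Consequently, under $b$, the total amount paid on bids of $k$ with fees at least $\sigma_i$ is at most
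\begin{equation}\label{eq:high}
\frac{\psi_k}{\sigma_i}\le\frac{4a^2\theta\,\pi_k}{p\,a\,\underline\pi_i}\le\frac{4a}p .
\end{equation}

\emph{Step 3: letting all sound banks raise their bids.} Let $b'$ arise from $b$ when every sound bank $i$ imposes the floor $\sigma_i$ on all its claims. For sound $i$, let $b^i$ arise from $b'$ when $i$ raises its floor to $\tau_i$. The profile $b^i$ differs from the unilateral deviation defining $G_i$ only in that other sound banks have raised their bids. Parts (i) and (ii) of Lemma~\ref{lem:mono} give, in turn,
\[
R_i(b)+G_i\ \ge\ R_i(b^i)\ \ge\ R_i(b')+\sum_{k\ne i\text{ sound}}\ \sum_j\bigl(P_{jk}(b')-P_{jk}(b^i)\bigr).
\]
By the same lemma, every term of the double sum is nonnegative, and the sound banks together receive at least as much under $b'$ as under $b$. Summing over sound $i$ and using~\eqref{eq:good}, we obtain
\begin{equation}\label{eq:loss}
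P_{jk}(b')-P_{jk}(b^i)\le\frac{8a\Lambda}p\qquad\text{for all $j$ and all distinct sound $i,k$.}
\end{equation}

\emph{Step 4: the defect of $t$ and $Q=P(b')$.} For doomed $j$, the first expression in~\eqref{eq:defect} equals $\psi_j(b')$. By Lemma~\ref{lem:mono} and~\eqref{eq:good}, it is at most $\psi_j(b)\le4a/p<\eta$.

Now let $i$ be sound, $k\ne i$, $t(k)\ge t(i)$ and $Q_{ji}<L_{ji}$. Then $j$ is doomed. All bids of $i$ in $b'$ have fees at least $\sigma_i$, so $j$ pays nothing on bids below $\sigma_i$. If $k$ is doomed, its bids were left in place, and Lemma~\ref{lem:mono} with~\eqref{eq:high} gives $Q_{jk}\le4a/p$. If $k$ is sound, then $\sigma_k\le\sigma_i$, so its bids strictly above $\sigma_i$ were left in place. Hence
\[
Q_{jk}\le\frac{4a}p+\rho\,m_k,
\]
where $m_l=b'_{jl}(\sigma_i)$ and $\rho$ is the fill rate at $\sigma_i$ under $b'$.

Suppose that $\rho m_k>0$, and let $m=\sum_lm_l\le\Lambda$. All bids above $\sigma_i$ are filled, so $L_{ji}-Q_{ji}=(1-\rho)m_i$ and $\rho<1$. In $b^i$ the amount $m_i$ moves above $\sigma_i$, while $A_j$ does not increase. The fill rate at $\sigma_i$ becomes at most $(\rho m-m_i)^+/(m-m_i)$. It therefore falls by at least
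\[
\min\Bigl\{\rho,\ \frac{(1-\rho)m_i}{m-m_i}\Bigr\}\ge\frac{\rho(1-\rho)m_i}\Lambda .
\]
None of the other bids of $k$ gains, so~\eqref{eq:loss} yields $\rho(1-\rho)m_im_k\le8a\Lambda^2/p$.

In every case, then,
\[
(L_{ji}-Q_{ji})\,Q_{jk}\le\Lambda\,\frac{4a+8a\Lambda}p<\eta .
\]
The defect is less than $\eta$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of (iii)]
Announce $X$ publicly. This says nothing about whether stress occurs, so we may treat one scenario $x$ at a time. Choose a $\chi$-ranking $t$ and an orderly settlement $Q$. Reducing the payments equally around a cycle of doomed banks preserves both the balance equations and~\eqref{eq:orderly}. We may thus assume that the positive entries of $Q$ among doomed banks form an acyclic graph.

\emph{Step 1: the signals.} Let $\theta=q^{1/(\chi-1)}$ if $\chi\ge2$ and $\theta=0$ if $\chi=1$. Take $q_0$ so small that $\theta\le1/2$. Put $h_1=1$, $h_s=\theta^{s-1}$ for $2\le s\le\chi$, and $h_{\chi+1}=0$. Under stress every bank is warned. In the calm state a bank of tier $s$ is warned with probability $q(1-h_s)/((1-q)h_s)$, which is at most one because $h_s\ge q$. Its warning has total probability $q/h_s$, and after it stress has probability $h_s$.

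Let $g_s$ be the least grid fee strictly above $h_{s+1}$. For $2\le s\le\chi$ we have $g_s\le\theta^2+1/F\le2\theta^2\le\theta<g_1$.

\emph{Step 2: the equilibrium.} A warned doomed bank $k$ bids as follows. On each doomed debtor $j$, it places $Q_{jk}$, rounded down to a multiple of $1/D$, at the fee $g_1$. It places everything else at fee zero. An unwarned doomed bank posts no fees. These are best responses, because a warned doomed bank is certain to have no equity and an unwarned one is certain of the calm state.

Let the sound banks play any equilibrium of the finite game that remains. This gives an equilibrium of the whole game. If doomed banks hold no claims, every equilibrium arises in this way.

A warned sound bank of tier $s$ never uses a fee $f>h_s$. Otherwise it could move an amount $m>0$ from $f$ to zero. This would gain $fm$ in the calm state and, by Lemma~\ref{lem:mono}(i), lose at most $(1-f)m$ under stress. But $(1-h_s)f>h_s(1-f)$.

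\emph{Step 3: a deviation.} Let one sound bank $i$ bid all its claims at $g_{t(i)}$ when warned, and at zero otherwise. Consider the outcome under stress. For doomed $j$, put $\Delta_j=(\sum_lQ_{jl}-A_j)^+$.

Let $k$ be either $i$ or a doomed bank, and let $j$ be doomed with $Q_{jk}>0$. We claim that each bank $l\ne k$ bids at most $Q_{jl}$ on $j$ at fees of $g_{t(k)}$ or more. For doomed $l$ this holds by construction. For sound $l$ with $t(l)\le t(k)$, condition~\eqref{eq:orderly} gives $Q_{jl}=L_{jl}$. For sound $l$ with $t(l)>t(k)$, all its fees are below $g_{t(k)}$, by Step 2 if $l\ne i$ and by Step 1 if $l=i$.

Bank $k$ itself bids at least $Q_{jk}-1/D$ at the fee $g_{t(k)}\le g_1$. By the claim, its receipts from $j$ net of fees are at least
\[
Q_{jk}-1/D-\Delta_j-g_1L_{jk}.
\]
For doomed $k$, the balance equation of $Q$ now gives
\[
\Delta_k\le\sum_{j\text{ doomed}:\ Q_{jk}>0}\bigl(\Delta_j+1/D+g_1L_{jk}\bigr).
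\]
Induction along the acyclic graph yields $\Delta_k\le C_1(g_1+1/D)$. Taking $k=i$, the equity of the deviator under stress is therefore at least
\[
x_i-\bar p_i+\sum_jQ_{ji}-C_2(g_1+1/D).
\]
Here $C_1$ and $C_2$ depend only on $L$. The expectation of the fees that the deviator pays in the calm state is at most $(q/h_{t(i)})\,g_{t(i)}\ell_i\le(q\theta+1/F)\ell_i$.

\emph{Step 4: summing up.} The deviation is not profitable, and $g_1\le\theta+1/F$. In equilibrium, therefore,
\[
\E[V_i]\ge(1-q)(x_i^0-\bar p_i+\ell_i)+q\Bigl(x_i-\sum_kQ_{ik}+\sum_jQ_{ji}\Bigr)-C_3\Bigl(q\theta+\frac1F+\frac1D\Bigr).
\]
This also holds for doomed banks, which pay no fees in the calm state and for which the second term is zero. Summed over all banks, the first two terms equal the expected total cash. By~\eqref{eq:conserve}, $\cost\le nC_3(q\theta+1/F+1/D)$. This is the claim for $\chi=1$. For $\chi\ge2$, both $1/F$ and $1/D$ are at most $q^2\le q\theta=q^{\chi/(\chi-1)}$.
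\end{proof}

\begin{remark}
The lower bounds need a fine fee grid. If $1/F>q$, the argument of Step 2 shows that uninformed banks post no fees at all. The theorem describes markets in which priority can be bought in small increments.
\end{remark}

The tier number contains the chromatic number as a special case. Given a graph $\Gamma$ with at least one edge, create a creditor for each vertex and a debtor for each edge. Each debtor owes positive amounts to the two endpoints of its edge, and there are no other obligations. There is one scenario, in which each debtor's cash is positive but less than its debts. The three-bank system of~\cite[Example 5.4]{ABF} corresponds to a single edge.

\begin{corollary}\label{cor:graph}
For this network, $\chi$ is the chromatic number of $\Gamma$. Under Assumption~\ref{ass:calm} and with $D,F\ge q^{-2}$, the least cost over all information structures and equilibria is $\Theta(q^{\chi/(\chi-1)})$ as $q\to0$. Deciding whether it is $O(q^{3/2})$ is NP-hard.
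\end{corollary}
\begin{proof}
Given a proper coloring, let each debtor first pay the endpoint with the smaller color. This settlement is orderly. Conversely, suppose that the endpoints $i,k$ of an edge share a tier in an orderly settlement. One of them, say $i$, is short on that edge. By~\eqref{eq:orderly}, $k$ receives nothing there. Then $k$ is short, so $i$ also receives nothing, although the debtor has cash to pay out. This is a contradiction. The remaining claims follow from Theorem~\ref{thm:main} and the NP-hardness of $3$-colorability~\cite{GJS}.
\end{proof}

\begin{example}\label{ex:topology}
Let all claims equal $1$ and let each debtor have cash $3/2$ under stress. A hexagon and a pair of triangles give the banks identical balance sheets. The least cost is $\Theta(q^2)$ for the hexagon and $\Theta(q^{3/2})$ for the triangles.

For a fully diversified network, let each of $N$ creditors hold a unit claim on each of $m$ debtors. Under stress let the debtors have distinct cash amounts in $\{1,\dots,N-1\}$. In an orderly settlement, each debtor pays at most one creditor in part, and hence none, since its cash is an integer. The creditors it pays then form an initial segment of the tiers. Exactly $m+1$ tiers are needed for $m$ distinct such segments. The least cost is therefore $\Theta(q^{1+1/m})$.
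\end{example}

\subsection{A Single Debtor}

With one debtor we can find the least cost exactly, for any probability of default. In this subsection only, bids are arbitrary measures on $[0,1]$ and signals may be real valued. Payments are still made in decreasing order of fee, with ties split pro rata.

\begin{theorem}\label{thm:single}
Let one debtor with random cash $X\in\{0,1,\dots,m\}$ owe $1$ to each of $m$ creditors, with no other obligations. The minimum cost over all information structures and equilibria is attained and equals
\[
\sum_{k=1}^m\bbp(X\ge k)-m\Bigl(\prod_{k=1}^m\bbp(X\ge k)\Bigr)^{1/m}.
\]
\end{theorem}
\begin{proof}
The first sum is $\E[X]$. Writing $\gamma$ for the geometric mean, we must show that the creditors' largest total expected net receipts are $m\gamma$. Call $1-f$ the \emph{price} of a bid, and put $Z=X/m$.

\emph{The bound.} In an equilibrium, let $Y$ be the price of a uniformly drawn unit of the paid bids, with $Y=0$ if $X=0$. Expected net receipts are $m\E[ZY]$. Fix $y\in(0,1)$ at which, almost surely, no bid has an atom. This excludes only countably many $y$. Let $w_i\le1$ be the amount that $i$ bids at prices above $y$, and let $r\le X$ be the total amount paid at such prices. By moving those bids to the price $y$, creditor $i$ would receive $y\min\{r,w_i\}$ on them, without affecting its other bids.

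If $r>0$, then $\sum_iw_i=r+m-X$, and we claim that $\sum_i\min\{r,w_i\}\ge mr/X$. For $r\ge1$ the sum is $r+m-X\ge mr/X$. For $r<1$ the sum is concave in $w$, so it is least at an extreme point, where $m-X$ coordinates equal $1$ and one equals $r$. There it is $(m-X+1)r\ge mr/X$. Summing the incentive constraints and taking left limits in $y$ gives
\begin{equation}\label{eq:tail}
y\,\bbp(Y\ge y)\le\E\bigl[ZY\ind{Y\ge y}\bigr]\qquad(0<y\le1).
\end{equation}

Enlarging the probability space if necessary, write $Y=y(U)$ with $U$ uniform on $(0,1)$ and $y(\cdot)$ nonincreasing. Put $z(u)=\E[Z\mid U=u]$ and $T(u)=\int_0^uz(v)y(v)\,dv$. Then $u\,y(u)\le T(u)$. Indeed, if $y(u)>0$ and $u'=\bbp(Y\ge y(u))\ge u$, then~\eqref{eq:tail} gives $u'y(u)\le T(u')\le T(u)+(u'-u)y(u)$.

We may assume $T(1)>0$, and then $T>0$ on $(0,1]$. Almost everywhere,
\[
\frac d{du}\ln\frac{T(u)}u=\frac{z(u)y(u)}{T(u)}-\frac1u\le-\frac{1-z(u)}u .
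\]
Since $T(u)/u\le1$, integration gives
\begin{equation}\label{eq:gm}
\ln T(1)\le-\E\Bigl[\frac{1-Z}U\Bigr]=-\frac1m\sum_{k=1}^m\E\Bigl[\frac{\ind{X<k}}U\Bigr]\le-\frac1m\sum_{k=1}^m\int_{\bbp(X\ge k)}^1\frac{du}u=\ln\gamma .
\end{equation}
As $T(1)=\E[ZY]$, this is the required bound.

\emph{Attainment.} Let $u_0=\bbp(X=m)$. If $u_0=0$, then $\gamma=0$, and it is an equilibrium for all creditors to bid the fee $1$. Otherwise write $Z=z(U)$ with $U$ uniform and $z$ nonincreasing, and define
\[
y(u)=\exp\Bigl(-\int_0^u\frac{1-z(v)}v\,dv\Bigr),\qquad T(u)=u\,y(u).
\]
Then $y=1$ on $[0,u_0]$ and $y$ is strictly decreasing afterwards. Almost everywhere, $T'=zy$ and $(1/y)'=(1-z)/T$.

Given $U=u$, choose $X$ winners uniformly at random and send each the signal $u$. Send each loser an independent signal in $(0,u)$ with distribution function $T(\cdot)/T(u)$. No creditor is told whether it is a winner. A creditor with signal $v$ bids its whole claim at the price $y(v)$. Exactly the winners are paid, so net receipts are $mT(1)$. This equals $m\gamma$, because~\eqref{eq:gm} now holds with equality throughout.

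It remains to check incentives. A creditor receives $v$ as a winner with density $z(v)$, so obedience has unnormalized payoff $z(v)y(v)$. It receives $v$ as a loser, with $U\le w$, with density
\[
\int_v^w(1-z(u))\frac{T'(v)}{T(u)}\,du=z(v)\Bigl(\frac{y(v)}{y(w)}-1\Bigr).
\]
A loser who bids a price $y'\in(0,y(v)]$ can be paid only if $y(U)\ge y'$. The states in which this bid can be paid thus have density at most $z(v)y(v)/y'$, and it earns at most $z(v)y(v)$ per unit.

A price $y'>y(v)$ equals $y(w)$ for some $w\in[u_0,v)$. Such a bid is paid only if the creditor is a winner and all $m-k$ losers have signals at most $w$, where $k=mz(v)\ge1$. Per unit it earns at most $z(v)y(w)(T(w)/T(v))^{m-k}$. On $[w,v]$ we have $z\ge k/m$, so
\[
\frac d{du}\ln\bigl(y(u)T(u)^{m-k}\bigr)=\frac{(m-k+1)z(u)-1}u\ge0 .
\]
This bid also earns at most $z(v)y(v)$ per unit. Both estimates hold however the creditor bids the rest of its claim, so splitting the claim does not help.
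\end{proof}

\subsection{Implications for Financial Stability}

The saving from private information can be large. Suppose that a debtor with an even number of unit creditors defaults with probability $1\%$ and can then pay half of its debts. If the default is announced, it is an equilibrium for all creditors to bid the fee $1$, at an expected cost of $50$ basis points of the debt. By Theorem~\ref{thm:single}, the least cost per unit of debt is $0.995-\sqrt{0.99}$, or about $0.13$ basis points. The saving comes with unequal treatment, since some creditors are paid almost in full and others receive nothing.

The same results limit what fees reveal. In the setting of Theorem~\ref{thm:main} with $\chi\ge2$, an observer who knows the expected fees $\cost$, but not the information structure, can conclude that
\[
\frac{\cost}{2\Lambda}\le q\le\Bigl(\frac{\cost}c\Bigr)^{1-1/\chi}.
\]
Both orders are attained. Low fees do imply that stress is unlikely, as suggested in~\cite{ABF}. When $\chi=2$, however, its probability can be of the order of the square root of the fees.

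Finally, Example~\ref{ex:topology} identifies a cost of diversification. Overlapping portfolios can force the banks into more tiers, and each added tier lowers the exponent.

\section{Conclusion}\label{sec:conclusion}

For risk-neutral banks, large blocks and rare stress, we have shown that private information reduces the cost of blockchain clearing to at most $q\Lambda/\ln(1/q)$ under Assumption~\ref{ass:calm}. Under Assumption~\ref{ass:split} as well, and on fine grids, the tier number determines the exact order of the least cost.

Three questions remain. First, we do not know the order of the least cost in a fixed network where the bids decide which banks survive. Theorem~\ref{thm:alarms} applies there, but Theorem~\ref{thm:main} does not. Second, we have found the sharp constant only for a single debtor. Third, when block capacity binds, miners need not pay in order of fee, and our lower bounds would require a different argument.

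\end{document}
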